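\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}

\title{Saddles Held by Flickering Masks: With a Random Dual Start,\\
the Curvature Floor of DessiLBI on Smooth Losses Is $-\Theta(\sqrt d/\nu)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent with small steps and a random start does not converge to
strict saddles. DessiLBI couples gradient descent on $d$ weights to a sparse
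mask through a splitting parameter $\nu$, and its convergence theorem promises
only a critical point. We determine how far this can be improved for exact
gradients and a constant step size. For $C^2$ losses with Lipschitz gradient,
group Lasso penalties, small steps, and almost every initialization of the
weights and the dual variable, any limit of the weights has all Hessian
eigenvalues at least $-(2+\sqrt{2d})/\nu$. This is optimal up to a factor
$\sqrt2+o(1)$. For the Lasso penalty and any small step size, we construct a
$C^\infty$ loss on which every small initialization converges to a saddle with
an eigenvalue $-(1-o(1))\sqrt d/\nu$. The saddle is stabilized by weights that
tend to zero but keep re-entering the mask. With $s$ such weights the floor is
of order $-\sqrt{1+s}/\nu$, and with none it is exactly $-1/\nu$. If the dual
variable starts exactly at zero, no floor in terms of $d$ and $\nu$ exists,
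even for $d=3$. The losses that go below $-1/\nu$ are tailored to the
hyperparameters and are not losses of standard networks.
\end{abstract}

\section{Introduction}

A common explanation for the success of over-parameterization is geometric.
Additional parameters turn bad local minima into \emph{strict saddles}, that
is, critical points where the Hessian has a negative eigenvalue. On a $C^2$
loss with Lipschitz gradient, gradient descent with a small step converges to
such points only from a null set of initializations
\citep{panageas17,lee19}.

DessiLBI \citep{fu20} is designed to keep the benefits of
over-parameterization while it searches for a sparse subnetwork. It trains
dense weights $W$ together with a sparse copy $\Gamma$, which is obtained by
thresholding a dual variable $V$. The two are tied by the penalty
$\|W-\Gamma\|^2/(2\nu)$, and the support of $\Gamma$ serves as a pruning mask.
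The main theorem of \citet{fu20} states that, under a Kurdyka--\L ojasiewicz
assumption, the weights converge to a critical point of the loss. A benign
landscape helps only if more is true. \emph{How negative can the curvature be
at the point that DessiLBI finds?}

There is a natural guess. A weight outside the mask feels a weight decay of
strength $1/\nu$, which hides negative curvature down to $-1/\nu$. Whichever
mask is held fixed, anything below that level is unstable. We show that the
guess is right when the mask settles on the support of the limit and the dual
start is random. In general it is wrong by a factor of order $\sqrt d$. A mask
that keeps changing can make a saddle attracting even though the saddle is
unstable under every fixed mask.

\textbf{Contributions.} All results concern exact gradients, a small constant
step and no momentum.
(1) For $C^2$ losses with Lipschitz gradient, group Lasso penalties and almost
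every $(W_0,V_0)$, the curvature at any limit is at least
$-\min\{1+20\sqrt s,\,2+\sqrt{2d}\}/\nu$. Here $s$ counts the weights in groups
that vanish in the limit but are selected infinitely often
(Theorem~\ref{thm:floor}). We assume neither strict complementarity nor
convergence of the mask or of the dual variable.
(2) For the Lasso and any small step, we construct a $C^\infty$ loss on which a
whole neighborhood of $(W_0,V_0)=(0,0)$ converges to a saddle of curvature
$-(1-o(1))\sqrt d/\nu$ (Theorem~\ref{thm:sharp}). This loss depends on the
hyperparameters and is not definable in an o-minimal structure.
(3) With the customary choice $V_0=0$, a tailored loss in three variables
attracts all small $W_0$ to a saddle whose curvature is an arbitrarily large
multiple of $-1/\nu$ (Theorem~\ref{thm:zero}). So the random dual start in (1)
is necessary.

\section{Preliminaries and Related Work}

\textbf{Linearized Bregman Iteration (LBI)} is mirror descent with a
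non-differentiable, sparsity-promoting mirror map \citep{yin08}. Variable
splitting was added by \citet{huang16} and carried over to deep networks by
\citet{fu20,fu23}. The nonconvex theory in the last two papers and in
\citet{benning21} is of first order. \citet{lunk26} obtain rates under a
Polyak--\L ojasiewicz-type inequality. We know of no earlier second-order
guarantee for DessiLBI.

\textbf{Saddle avoidance} is usually deduced from the center-stable manifold
theorem. This covers mirror descent with a smooth mirror map \citep{lee19},
Bregman ADMM \citep{li26}, and proximal methods at saddles that lie on an
active manifold \citep{davis22}. These arguments use differentiability of the
iteration map at the limit. A recent preprint studies sparse optimization
without strict complementarity \citep{strict26}. In our setting the dual
variable may cross the kink of the thresholding map forever, and
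Theorem~\ref{thm:sharp} shows that this changes the answer. The separate
difficulty of initializing on a subspace of half the dimension also arises for
momentum methods \citep{oneill19}.

\textbf{Spectral gaps and switched linear systems} supply our tools. The
weighted Parseval argument in Lemma~\ref{lem:freq} is a form of the circle
criterion \citep{zames66}, and follows the construction of inertial manifolds
by \citet{miklavcic91}. The determinant in Lemma~\ref{lem:adm} is a device from
perturbation theory \citep{debranges62}. The idea that small perturbations can
exchange directions when neither dominates the other, until a product of
matrices becomes scalar, comes from \citet{mane82} and \citet{bonatti03}.
\citet{eden13} move modes along a spectrum without large gaps to obtain
counterexamples for parabolic equations. Our part is to find the gap condition
that variable splitting imposes, to derive the $\sqrt s$ law from it, and to
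realize the exchanges by the algorithm's own mask on a single smooth loss.

\section{Methodology}\label{sec:method}

Let $\calL:\RR^d\to\RR$ be the training loss. Partition the coordinates into
groups $g$ and let $\Omega_\lambda(\Gamma)=\lambda\sum_g\|\Gamma^g\|$. Singleton
groups give the Lasso. Norms are Euclidean or operator norms.

\textbf{The iteration.} For $\alpha,\kappa,\nu,\lambda>0$, DessiLBI reads
\[
W_{k+1}=W_k-\kappa\alpha\Big(\nabla\calL(W_k)+\frac{W_k-\Gamma_k}{\nu}\Big),\quad
V_{k+1}=V_k+\alpha\,\frac{W_k-\Gamma_k}{\nu},\quad
\Gamma_k=\kappa\,\mathrm{Prox}_{\Omega_\lambda}(V_k).
\]
Put $\delta=\kappa\alpha/\nu$, $\ell=\nu\calL$, $Z=\kappa V$ and
$R=\kappa\lambda$. With $\calS(Z)^g=(1-R/\|Z^g\|)_+Z^g$, the iteration becomes
\begin{equation}\label{eq:it}
W_{k+1}=W_k-\delta\big(\nabla\ell(W_k)+W_k-\Gamma_k\big),\qquad
Z_{k+1}=Z_k+\delta(W_k-\Gamma_k),\qquad \Gamma_k=\calS(Z_k).
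\end{equation}

\textbf{Phantom weights.} Suppose that $\ell$ is $C^1$ and $W_k\to\bar W$. The
first equation shows that $\Gamma_k$ converges, so $Z_k$ is bounded. The
increments of $Z_k$ converge, and therefore tend to zero. Hence
$\Gamma_k\to\bar W$ and $\nabla\ell(\bar W)=0$.

\begin{definition}
Along such a run, a group is \emph{active} if $\bar W^g\ne0$, \emph{silent} if
$\Gamma^g_k=0$ for all large $k$, and \emph{phantom} otherwise. We write $s$ for
the number of coordinates in phantom groups.
\end{definition}

\textbf{Rate intervals.} Take one Lasso coordinate on which $\ell''=-(1+a)$.
Let $J=1$ when it is in the mask and $J=0$ when it is not. Perturbations of
$(W,Z)$ are multiplied at each step by
\begin{equation}\label{eq:block}
I+\delta\begin{pmatrix}a&J\\1&-J\end{pmatrix}.
\end{equation}
We write an eigenvalue as $1+\delta\sigma$ and call $\sigma$ its \emph{rate}.
For $J=0$ the rates are $a$ and $0$. For $J=1$ they are the roots
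$\sigma_-<-1<\sigma_+$ of
\begin{equation}\label{eq:rates}
(\sigma-a)(\sigma+1)=1 .
\end{equation}
For large $a$, the mask thus moves the upper rate across an interval of length
about $1/a$.

The following picture guides the proofs. If these intervals leave a gap at a
positive rate, the directions above the gap cannot be stabilized. If they
overlap from $-a$ to $a$, the mask can hand a growing perturbation down from
one coordinate to the next until it decays. Covering $(0,a)$ takes about
$a^2/2$ coordinates, and covering $(-a,a)$ takes about $a^2$. These two counts
give $\sqrt{2d}$ and $\sqrt d$.

\section{Second-Order Guarantee of DessiLBI}

\begin{assum}\label{ass}
(a) $\calL$ is $C^2$ and $\|\nabla^2\calL\|\le\Lip$ everywhere;
(b) the step size satisfies $\kappa\alpha(\Lip+2/\nu)\le1/2$.
\end{assum}

\begin{remark}
The range in (b) is within a constant factor of that in \citet{fu20}, and it
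implies $\delta\le1/4$. We make no Kurdyka--\L ojasiewicz assumption, and our
statement concerns the runs whose weights converge.
\end{remark}

\begin{thm}[Curvature Floor]\label{thm:floor}
Let Assumption~\ref{ass} hold, with any group Lasso penalty. For Lebesgue almost
every $(W_0,V_0)\in\RR^{2d}$, if $W_k$ converges to a point $\bar W$, then
\[
\lambda_{\min}\big(\nabla^2\calL(\bar W)\big)\ \ge\
-\frac{\min\{\,1+20\sqrt s,\ 2+\sqrt{2d}\,\}}{\nu}.
\]
If moreover $s=0$, then $\nabla^2\calL(\bar W)+P_0/\nu\succeq0$, where $P_0$ is
the projection onto the silent groups.
\end{thm}

The theorem applies to any initialization with a joint density. In particular
$V_0$ can be arbitrarily small, so that the run still starts from the empty
mask. The proof is in Appendix~\ref{app:floor}.

\section{Examples}

\subsection{A Settled Mask}

The value $-1/\nu$ for $s=0$ is sharp on an ordinary network. Take
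$\sum_jv_j\tanh\langle u_j,x\rangle$ with the mean of the halved squared errors,
and let $m$ be the sample mean of $yx$. Near the origin,
\[
\calL=\calL(0)-\sum_jv_j\langle u_j,m\rangle+O(\|W\|^4),
\]
so the nonzero Hessian eigenvalues there are $\pm\|m\|$. If $0<\|m\|<1/\nu$ and
$\delta\le1/4$, the map $W\mapsto W-\delta(\nabla\ell(W)+W)$ is a contraction
near $0$. For small $(W_0,V_0)$ the sum $\sum_k\|W_k\|$ is then small, the mask
stays empty, and $W_k$ converges to the strict saddle $0$. Modifying $\calL$
outside a ball enforces Assumption~\ref{ass}(a).

\subsection{A Flickering Mask}

\begin{thm}[The Floor Is Attained]\label{thm:sharp}
For every $\eta\in(0,1)$ there is $d_0$ with the following property. Let
$d\ge d_0$, take the Lasso penalty, and let $\alpha,\kappa,\nu,\lambda>0$
satisfy $\kappa\alpha(\sqrt d+2)\le\nu/2$. Then there are a coercive $C^\infty$
loss $\calL$ on $\RR^d$ with $\|\nabla^2\calL\|\le\sqrt d/\nu$ and a critical
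point $\bar W$ with
\[
\lambda_{\min}\big(\nabla^2\calL(\bar W)\big)\le-(1-\eta)\sqrt d/\nu
\]
such that $W_k\to\bar W$ for all $(W_0,V_0)$ in a neighborhood of $(0,0)$.
\end{thm}

Assumption~\ref{ass} holds here. Since $s\le d$, both bounds in
Theorem~\ref{thm:floor} have the right order. The saddle is almost as unstable
as the smoothness of the loss permits, and gradient descent with the same step
$\kappa\alpha$ avoids it almost surely \citep{panageas17}. The proof is in
Appendices~\ref{app:real} and~\ref{app:sharp}. Together, the two theorems tell
how weak the coupling must be.

\begin{corollary}
Fix $\gamma>0$ and consider initializations $(W_0,V_0)$ with a density that is
positive near the origin. If $\nu\ge(2+\sqrt{2d})/\gamma$, then under
Assumption~\ref{ass} DessiLBI almost surely does not converge to a point with a
Hessian eigenvalue below $-\gamma$. If $\nu<(1-\eta)\sqrt d/\gamma$ and
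$d\ge d_0$, then for the Lasso and every sufficiently small step, this fails for
some loss satisfying Assumption~\ref{ass}.
\end{corollary}

\subsection{The Zero Dual Start}

Theorem~\ref{thm:sharp} includes the start $V_0=0$ used by \citet{fu20}. For
that start, no floor survives.

\begin{thm}[No Floor for $V_0=0$]\label{thm:zero}
Let $h\ge1$, take the Lasso penalty, and let $\alpha,\kappa,\nu,\lambda>0$
satisfy $\kappa\alpha(h+3)\le\nu/2$. There is a coercive $C^\infty$ loss on
$\RR^3$ with $\|\nabla^2\calL\|\le(h+1)/\nu$ such that, for $V_0=0$ and all
sufficiently small $W_0$, the weights converge with $s=0$ to a critical point
with a Hessian eigenvalue at most $-h/\nu$.
\end{thm}

The proof is in Appendix~\ref{app:zero}.

\section{Conclusion}

With a random dual start, the first-order guarantee of DessiLBI improves to a
second-order one. On smooth losses the best possible tolerance is between
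$(1-o(1))\sqrt d/\nu$ and $(2+\sqrt{2d})/\nu$, and the excess over $1/\nu$ is
caused by phantom weights. We leave open the exact constant, and whether the
tolerance $1/\nu$ suffices for analytic or definable losses.

\appendix

\section{Proof of Theorem~\ref{thm:floor}}\label{app:floor}

We compare two orbits. On the phantom groups we use only the firm
nonexpansiveness of a proximal map,
$\langle\Delta\Gamma^g,\Delta Z^g\rangle\ge\|\Delta\Gamma^g\|^2$. The differences
will satisfy a system
\begin{equation}\label{eq:lure}
\begin{aligned}
y_{k+1}&=y_k-\delta(Sy_k-Eu_k)+r_k, &\qquad \|r_k\|&\le\varepsilon\|y_k\|,\\
z_{k+1}&=z_k+\delta(E^\top y_k-u_k), & \langle u_k,z_k\rangle&\ge\|u_k\|^2,
\end{aligned}
\end{equation}
where $S$ is symmetric, $\delta\|S\|\le1/2$, $\delta\le1/4$, and $E$ has
orthonormal columns (possibly none). Let $a_i$ be the eigenvalues of $-S$ and
let $a$ be the largest. Put
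\[
F(\sigma)=E^\top(\sigma I+S)^{-1}E,\qquad G(\sigma)=(F(\sigma)-I)/\sigma .
\]

\subsection{A Frequency Condition}

\begin{definition}
A number $\theta\in(0,a)$ different from all $a_i$ is \emph{admissible} if
$\re\langle G(\sigma)u,u\rangle<\|u\|^2$ for all complex $u\ne0$ and all
$\sigma$ on the circle $|1+\delta\sigma|=1+\delta\theta$.
\end{definition}

\begin{lemma}\label{lem:freq}
Suppose an admissible $\theta$ exists. Let $Se=-ae$ with $e\neq0$, and let
$\xi=(e,E^\top e/a)$. If $\varepsilon$ is small enough, no bounded solution of
\eqref{eq:lure} starts at a nonzero multiple of $\xi$.
\end{lemma}

\begin{proof}
Given such a solution, extend it to $k<0$ by
$(y_k,z_k)=(1+\delta a)^k(y_0,z_0)$ and $u_k=0$, $r_k=0$. Then \eqref{eq:lure}
holds for all $k\in\mathbb Z$. Let $\rho=1+\delta\theta\in(1,1+\delta a)$. All
four sequences have finite norm
$\|y\|_\rho^2=\sum_{k\in\mathbb Z}\rho^{-2k}\|y_k\|^2$. On the circle, the
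transforms $\hat y=\sum_ky_k(1+\delta\sigma)^{-k}$ satisfy
\[
\hat y=(\sigma I+S)^{-1}(E\hat u+\hat r/\delta),\qquad
\hat z=G(\sigma)\hat u+\sigma^{-1}E^\top(\sigma I+S)^{-1}\hat r/\delta .
\]
The circle avoids $0$ and every $a_i$, because $1+\delta a_i>0$. By compactness
and Parseval's identity there are $c,C>0$, independent of $\varepsilon$, with
\[
\|u\|_\rho^2\le\langle u,z\rangle_\rho\le(1-c)\|u\|_\rho^2+C\|r\|_\rho\|u\|_\rho,
\qquad \|y\|_\rho\le C(\|u\|_\rho+\|r\|_\rho).
\]
Hence $\|y\|_\rho\le C'\|r\|_\rho\le C'\varepsilon\|y\|_\rho$. For
$\varepsilon<1/C'$ this contradicts $y_0\ne0$.
\end{proof}

\subsection{Existence of an Admissible Rate}

\begin{lemma}\label{lem:adm}
An admissible $\theta$ exists in each of two cases:
(i) $E$ is the $d\times d$ identity and $a>\sqrt{2d}+1/4$;
(ii) $E$ has $s$ columns and $a>20\sqrt s$.
\end{lemma}

\begin{proof}
On the circle, $2\re\sigma+\delta|\sigma|^2=2\theta+\delta\theta^2>0$. This and
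the triangle inequality give
\begin{equation}\label{eq:circle}
\re(1/\sigma)>-\delta/2,\qquad|\sigma|\ge\theta,\qquad
|\sigma-a_i|\ge|\theta-a_i| .
\end{equation}

(i) In an eigenbasis of $S$, the matrix $G$ is diagonal with entries
$G_i=\frac1{\sigma(\sigma-a_i)}-\frac1\sigma$. Suppose $a_i>\theta$ and put
$\mu=1+\delta a_i$. Since $|1+\delta\sigma|<\mu$, we have
$\re\frac{\mu}{\mu-(1+\delta\sigma)}>\frac12$, that is,
$\re\frac1{\sigma-a_i}<-\frac\delta{2\mu}$. Therefore
\[
\re G_i=\frac1{a_i}\re\Big(\frac1{\sigma-a_i}-\frac1\sigma\Big)-\re\frac1\sigma
<\frac{\delta^2}{2\mu}+\frac\delta2<1 .
\]
If $a_i<\theta$, then \eqref{eq:circle} gives $\re G_i<1$ as soon as
$\theta(\theta-a_i)\ge c:=(1-\delta/2)^{-1}$. Thus the index $i$ excludes only
values of $\theta$ between $a_i^+=\max(a_i,0)$ and the positive root $\theta_i$
of $\theta(\theta-a_i)=c$. We have
\[
\theta_i^2-(a_i^+)^2\le2\theta_i(\theta_i-a_i)=2c .
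\]
If no $\theta$ is admissible, summing over $i$ gives $a^2\le2cd$. Since
$\delta a\le1/2$, this implies $a(a-1/4)\le2d$, contrary to the hypothesis.

(ii) For $s=0$ the condition is empty, so let $s\ge1$. Put $t=7a/16$ and
\[
\varphi(\sigma)=\log\big|\det\big(I+\mathrm iF(\sigma)/t\big)\big|,\qquad
\operatorname{Im}\sigma>0 .
\]
The Hermitian part of $\mathrm iF(\sigma)$ is positive semidefinite, so
$\|(I+\mathrm iF/t)u\|^2\ge\|u\|^2+\|Fu\|^2/t^2$. All singular values of
$I+\mathrm iF/t$ are thus at least $1$. Hence $\varphi$ is harmonic and
\begin{equation}\label{eq:det}
\varphi\ge\tfrac12\log\big(1+\|F\|^2/t^2\big)\ge0 .
\end{equation}
Moreover $y\,\varphi(\mathrm iy)\to s/t$ as $y\to\infty$. By the Herglotz
representation, $\varphi$ is the Poisson integral of a positive measure $m$ of
mass $\pi s/t$. Its centered Hardy--Littlewood maximal function $m^*$ satisfies
\[
\varphi(\theta+\mathrm iy)\le m^*(\theta),\qquad
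|\{m^*>\tau\}|\le3m(\RR)/\tau
\]
\citep[Chapter~I]{garnett81}. The set $\{m^*>1/9\}$ therefore has measure at
most $27\pi s/t<194s/a<a/2$. Choose $\theta\in(a/2,a)$ outside this set and
different from all $a_i$.

We claim that $\|F\|\le t$ on the circle. Write
$1+\delta\sigma=(1+\delta\theta)e^{\mathrm i\beta}$ and $\sigma=x+\mathrm iy$. For
$0<\beta\le\pi/2$ we have $|x-\theta|\le y$. Comparing Poisson kernels gives
$\varphi(\sigma)\le3\varphi(\theta+\mathrm iy)\le\frac13<\frac12\log2$, and
\eqref{eq:det} yields the claim. Continuity and conjugation extend it to
$|\beta|\le\pi/2$. On the other half of the circle,
$|\sigma-a_i|\ge1/\delta$ for all $i$, so $\|F\|\le\delta\le t$. Finally, by
\eqref{eq:circle},
\[
\re\langle Gu,u\rangle\le(t/\theta+\delta/2)\|u\|^2<(7/8+1/8)\|u\|^2 .\qedhere
\]
\end{proof}

\subsection{The Exceptional Set Is Null}

Fix a partition of the groups into active, silent and phantom ones, and a point
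$\bar W$ whose nonzero groups are the active ones. Let $H=\nabla^2\ell(\bar W)$
and let $P$ be the restriction to the active coordinates. Along any run with
this limit, $PZ_k$ converges to the point $\bar Z$ with
$\bar Z^g=(1+R/\|\bar W^g\|)\bar W^g$. Near $\bar Z$ the map $\calS$ is $C^1$,
and its Jacobian $J_*$ at $\bar Z$ satisfies $0\prec J_*\preceq I$.

Let $\mathcal N$ be a closed ball centered at $(\bar W,\bar Z)$. Let $Y$ be the
Borel set of states whose forward orbit is bounded, keeps $(W_k,PZ_k)$ in
$\mathcal N$, and keeps $\Gamma_k=0$ on the silent groups. For two orbits in
$Y$, put $y=(\Delta W,J_*^{1/2}P\Delta Z)$, and let $z$ and $u$ be the phantom
parts of $\Delta Z$ and $\Delta\Gamma$. They satisfy \eqref{eq:lure} with
\[
S=\begin{pmatrix}H+I&-P^\top J_*^{1/2}\\-J_*^{1/2}P&J_*\end{pmatrix},
\qquad\|S\|\le\nu\Lip+2,
\]
where $E$ includes the phantom coordinates into the first block. Shrinking
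$\mathcal N$ makes $\varepsilon$ as small as we wish.

Call $(\bar W,\bar Z)$ \emph{bad} if $\lambda_{\min}(S)<-20\sqrt s$. In that
case, by Lemmas~\ref{lem:freq} and~\ref{lem:adm}, for small $\mathcal N$ the set
$Y$ meets each line in a certain fixed direction at most once. By Fubini's
theorem $Y$ is null. There are finitely many partitions, and for each of them
the interiors of countably many such balls cover all bad points. Every run with
a bad limit thus enters one of countably many null sets. The map \eqref{eq:it}
is the identity plus a map with Lipschitz constant at most
$\delta(\nu\Lip+2)\le1/2$. It is therefore bi-Lipschitz, and preimages of null
sets are null.

So for almost every start, a limit satisfies
$\lambda_{\min}(H)+1\ge\lambda_{\min}(S)\ge-20\sqrt s$. If $s=0$, then
$S\succeq0$, and its Schur complement gives $H+I-P^\top P=H+P_0\succeq0$.

For the bound in terms of $d$, repeat the argument with $y=\Delta W$,
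$z=\Delta Z$, $u=\Delta\Gamma$, $S=H+I$ and $E=I$. Now $Y$ consists of the states
whose orbit is bounded and keeps $W_k$ in a small ball around $\bar W$.
Lemma~\ref{lem:adm}(i) gives $\lambda_{\min}(H)+1\ge-\sqrt{2d}-1/4$. Dividing by
$\nu$ completes the proof.\qed

\section{Realizing a Schedule by a Smooth Loss}\label{app:real}

From now on the penalty is the Lasso and $\delta\le1/4$ is fixed. We write
$W=(x,w)$, where the scalar $x$ will serve as a clock.

\begin{lemma}\label{lem:clock}
There is $K_0=K_0(\delta)$ with the following property. For any integers
$K_0\le k_1<k_2<\cdots$ there are a coercive $f\in C^\infty(\RR)$ with
$|f''|\le1$ and disjoint intervals $I_1<I_2<\cdots$ that accumulate at a point
$\bar x>0$ and have lengths $|I_i|\ge ce^{-\sqrt i}$ for some $c>0$, such that
the following holds. If \eqref{eq:it} is run on $\ell=f$ with sufficiently small
threshold and initial state, then $x_k\to\bar x$. Moreover $x_k$ lies to the left
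of $I_i$ for $k<k_i$ and to its right for $k\ge k_i$, endpoints allowed.
\end{lemma}

\begin{proof}
\emph{A vector field with prescribed travel times.} Let $\psi_0(\gamma)=e^{1/\gamma}$
for $\gamma<0$ and $\psi_0(\gamma)=0$ for $\gamma\ge0$. Fix a large $i_0$ and put
$g_1=-(i_0+1)^{-1/2}$. Given $g_i$, let $g'$ be the point reached from it by the
flow of $\psi_0$ in time $k_{i+1}-k_i$, and put
\[
g_{i+1}=\min\{g',\,-(i_0+i+1)^{-1/2}\}.
\]
The sequence $g_i$ increases. It tends to $0$, because either the second value
is taken infinitely often or the sequence eventually follows the flow.

Fix a smooth bump $\omega$ with values in $[0,1]$, supported in $(0,1)$ and equal
to $1$ on a subinterval. Whenever $g_{i+1}<g'$, multiply $\psi_0$ on
$[g_i,g_{i+1}]$ by $1-\beta_i\,\omega\big(\frac{\gamma-g_i}{g_{i+1}-g_i}\big)$,
with $\beta_i\in(0,1)$ chosen to make the crossing time $k_{i+1}-k_i$. On
$[2g_1,g_1]$ interpolate with a rescaled fixed cutoff, so that the field equals
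the constant $\psi_\infty=\psi_0(g_1)$ to the left of $2g_1$. Call the result
$\psi$.

If $\gamma$ lies in a modified interval $[g_i,g_{i+1}]$, that interval has length
at least
\[
\max\{|g_{i+1}|^3/2,\ |\gamma|-|g_{i+1}|\}\ge|\gamma|^3/16 .
\]
Hence $|\psi^{(r)}(\gamma)|\le C_r|\gamma|^{-3r}e^{1/\gamma}$ on $[g_1,0)$. So
$\psi$ is $C^\infty$, and $\sup|\psi'|\to0$ as $i_0\to\infty$, uniformly in the
sequence $(k_i)$. Also $\psi(g_i)\ge e^{-\sqrt{i_0+i}}$.

\emph{The potential.} Let $\Phi$ be the time-one map of $\psi$. Define
\[
X(\gamma)=\gamma+\frac{\Phi(\gamma)-\gamma}\delta,\qquad
f'(X(\gamma))=-\frac{X(\Phi(\gamma))-X(\gamma)+\Phi(\gamma)-\gamma}\delta .
\]
Fix $i_0=i_0(\delta)$ so large that $|\psi'|\le1$, $X'\in[1/2,2]$ and
$|f''|\le1$. The slope $f'$ is a negative constant far to the left and vanishes
on $[0,\infty)$. Modify $f$ on $[1,\infty)$ to make it coercive, keeping
$|f''|\le1$. Let $\gamma(t)$ be the flow line of $\psi$ with
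$\gamma(k_i-\frac12)=g_i$, and let $x(t)=X(\gamma(t))$. By construction, the map
\begin{equation}\label{eq:clock}
(x,\gamma)\mapsto\big(x-\delta(f'(x)+x-\gamma),\ \gamma+\delta(x-\gamma)\big)
\end{equation}
sends $(x(t),\gamma(t))$ to $(x(t+1),\gamma(t+1))$. It preserves the
coordinatewise order. Put $I_i=[x(k_i-\frac34),x(k_i-\frac14)]$. Since
$|\frac{d}{dt}\log\psi(\gamma(t))|\le1$, these intervals have the required
lengths.

\emph{The actual orbit.} Translate $x$, $\gamma$ and the argument of $f$ by a
common amount so that $x(0)+\gamma(0)=0$. For threshold $0$, the iteration
\eqref{eq:it} is \eqref{eq:clock}. While $f'$ is constant, its orbit from $(0,0)$
equals
\[
(x(k),\gamma(k))+(1-2\delta)^k\,\frac{\psi_\infty}{2\delta}\,(-1,1).
\]
So at some time $K_1=K_1(\delta)$ it lies strictly between the reference states
at times $K_1\pm\frac14$, and $\gamma(K_1-\frac14)>0$. Choose $K_0$ so large that
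the reference orbit is still in the region of constant slope at time $K_1+1$.

By continuity, the same strict inequalities hold for $(x_{K_1},\Gamma_{K_1})$
when the threshold and the initial state are small, and the earlier iterates lie
to the left of $I_1$. As long as $\Gamma_k$ stays positive, the pair
$(x_k,\Gamma_k)$ evolves by \eqref{eq:clock}. Order preservation keeps it between
the reference states at times $k\pm\frac14$ for all $k\ge K_1$, and in particular
keeps $\Gamma_k$ positive. This proves the lemma.
\end{proof}

\begin{lemma}\label{lem:real}
Let $R>0$ and $h\ge1$. Let $H_k$ be symmetric matrices with $\|H_k\|\le h$, and
let $\bar z_k$ be vectors. Suppose that $(H_k,\bar z_k)=(H_0,0)$ for
$k\le K_0+1$, and that the $i$-th change in the sequence $(H_k,\bar z_k)$ has size
$O(q^i)$ for some $q<1$. Put
$\bar w_k=\calS(\bar z_k)+(\bar z_{k+1}-\bar z_k)/\delta$.

Then there are a coercive $C^\infty$ function $\ell(x,w)$ with
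$\|\nabla^2\ell\|\le h+1$ and a number $x_*>0$ with
$\nabla^2_{ww}\ell(x_*,0)=\lim_kH_k$, such that the following holds whenever $x$
and its dual variable start near $0$. Let $z_k$ be the part of $Z_k$ that belongs
to $w$. As long as $\|\Delta w_k\|\le1$, the deviations
$\Delta w_k=w_k-\bar w_k$ and $\Delta z_k=z_k-\bar z_k$ satisfy
\begin{equation}\label{eq:dev}
\Delta w_{k+1}=\Delta w_k-\delta\big((H_k+I)\Delta w_k-u_k\big),\qquad
\Delta z_{k+1}=\Delta z_k+\delta(\Delta w_k-u_k),
\end{equation}
where $u_k=\calS(\bar z_k+\Delta z_k)-\calS(\bar z_k)$. If $\|\Delta w_k\|\le1$
for all $k$, then $x_k\to x_*$.
\end{lemma}

\begin{proof}
Define $b_k$ by
\[
\bar w_{k+1}=\bar w_k-\delta\big(H_k\bar w_k+b_k+\bar w_k-\calS(\bar z_k)\big).
\]
This is a locally Lipschitz function of the bounded data
$(H_k,\bar z_k,\bar z_{k+1},\bar z_{k+2})$. Hence $(H_k,b_k)$ takes a new value
only at times $K_0\le k_1<k_2<\cdots$, with jumps of size $O(q^{i/3})$. If there
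are finitely many such times, add further ones with zero jump.

Apply Lemma~\ref{lem:clock}. Define $(H(x),b(x))$ by starting from $(H_0,b_0)$
and making the $i$-th jump across $I_i$ with a rescaled fixed smooth monotone
step. The sum converges in every $C^r$, since
$\sum_iq^{i/3}e^{r\sqrt i}<\infty$. By convexity, $\|H(x)\|\le h$. Put
\[
\ell(x,w)=\Lambda^2f(x/\Lambda)+\tfrac12\|w\|^2+\chi(w)\Big(\tfrac12\big\langle
(H(x/\Lambda)-I)w,w\big\rangle+\big\langle b(x/\Lambda),w\big\rangle\Big).
\]
Here $\chi$ is a smooth compactly supported cutoff with values in $[0,1]$, equal
to $1$ for $\|w\|\le2+\sup_k\|\bar w_k\|$. Taking $\chi$ to be a slowly varying
function of $\log\|w\|$ makes $\|w\|\|\nabla\chi\|+\|w\|^2\|\nabla^2\chi\|$ as
small as we wish. Then take $\Lambda$ large. The Hessian of $\ell$ is within $1$
of $\diag\big(f'',(1-\chi)I+\chi H\big)$, so its norm is at most $h+1$.

The derivatives of $H$ and $b$ vanish outside the interiors of the $I_i$. By
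induction, $x_k/\Lambda$ follows the one-dimensional iteration of
Lemma~\ref{lem:clock} with the small threshold $R/\Lambda$, and
$\nabla_w\ell(x_k,w_k)=H_kw_k+b_k$. Subtracting the equations for
$(\bar w_k,\bar z_k)$ gives \eqref{eq:dev}. Finally, $x_*=\Lambda\bar x$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Let $n=d-2$. Besides the clock there are \emph{switching} coordinates
$j=1,\dots,n$ with parameters $a_j\notin\{0,-1\}$, and a \emph{bridge}
coordinate $j=0$ with $a_0=0$, which will never enter the mask.

\subsection{A Chain of Rate Intervals}

Each switching coordinate has two \emph{modes}, corresponding to the upper and
the lower eigenvalue of \eqref{eq:block}. The \emph{interval} of a mode is the
open interval between its rates for $J=0$ and $J=1$. By \eqref{eq:rates}, the
upper and lower intervals are
\[
\big(\max(a,0),\sigma_+\big),\ \big(\sigma_-,\min(a,0)\big)\quad\text{if }a>-1,
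\qquad\qquad(\sigma_+,0),\ (\sigma_-,a)\quad\text{if }a<-1 .
\]
The two intervals of one coordinate are disjoint, and no interval contains $0$.
The bridge is one more mode, so there are $N=2n+1$ modes. Two switching modes are
\emph{adjacent} if their intervals meet. The bridge is adjacent to every mode
whose interval has $0$ as an endpoint. Let $\mu_p$ be the eigenvalue of mode $p$
for $J=1$, and let $\mu_p=1$ for the bridge.

\begin{lemma}\label{lem:chain}
For $d\ge d_0(\eta)$ the parameters can be chosen so that:
(a) $\max_j|a_j|\le\sqrt d-3$, $\max_ja_j\ge(1-\eta)\sqrt d$ and
$\sum_ja_j\le-2$;
(b) the adjacency graph is connected;
(c) the ratios $\mu_q/\mu_p$, over ordered pairs $p\ne q$, are distinct.
\end{lemma}

\begin{proof}
Fix $c$ with $2(1-\eta)^2<c<2$. By \eqref{eq:rates}, the interval with endpoint
$a$ has length $(1+o(1))/|a|$ as $|a|\to\infty$. Consecutive values $\sqrt{ci}$
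differ by at most $c/(2\sqrt{ci})$. So for a large fixed $i_1$, the parameters
$\pm\sqrt{ci}$ with $i_1\le i\le i_2$ give intervals that cover all $\sigma$ with
$\sqrt{ci_1}<|\sigma|\le\sqrt{ci_2}$.

The parameters $-1/2$ and $1$ cover $[-1,0)$ and a right neighborhood of $0$.
Every $\sigma>0$ is covered by a parameter slightly below it, and every
$\sigma<-1$ by one slightly above it. By compactness, a fixed finite list of
further parameters covers $0<|\sigma|\le\sqrt{ci_1}$.

Choose $i_2=d/2-O(1)$ so that one or two coordinates remain, and give these the
parameter $-\sqrt{ci_2}$. For large $d$, (a) holds with strict inequalities. The
union of the positive intervals is an interval with left endpoint $0$, and the
union of the negative ones is an interval with right endpoint $0$. This gives
(b). Both (a) and (b) survive small changes of the $a_j$.

The logarithms of the two eigenvalues of \eqref{eq:block} with $J=1$ are analytic
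in $a>-1/(2\delta)$. As $a\to\infty$, the upper one is unbounded, while the lower
one is bounded and not constant. So these two functions and the constant $1$ are
linearly independent. A relation $\mu_p\mu_{q'}=\mu_{p'}\mu_q$ can therefore hold
identically in $(a_1,\dots,a_n)$ only if $\{p,q'\}=\{p',q\}$ as multisets. Thus
(c) holds after a generic small change.
\end{proof}

\subsection{A Contracting Word}

A \emph{letter} is a pair $(J,B)$. Here $J$ is an $n\times n$ diagonal matrix
with entries in $\{0,1\}$, and $B$ is a symmetric $(n+1)\times(n+1)$ matrix with
$\|B\|\le\varepsilon\le1/(n+1)$. Let $P$ now delete coordinate $0$. The letter
acts on $\RR^N$ by
\[
T(J,B)=I+\delta M,\qquad
M=\begin{pmatrix}\diag(a)-B&P^\top J\\P&-J\end{pmatrix}.
\]
The matrix $M$ is a symmetric matrix times an orthogonal projection, so its
eigenvalues are real. By Lemma~\ref{lem:chain}(a), $\delta\|M\|\le1/2$ and
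$\operatorname{tr}M\le-1$. Consequently
\begin{equation}\label{eq:letter}
\|T(J,B)^{\pm1}\|\le2,\qquad0<\det T(J,B)\le e^{-\delta}.
\end{equation}
A \emph{word} is a finite sequence of letters. Its \emph{product} multiplies
their matrices, with later letters on the left. In this subsection, constants may
depend on $d$, $\delta$ and the $a_j$, but not on $\varepsilon$.

\begin{lemma}\label{lem:word}
There is an integer $C_0\ge1$ such that, for all small $\varepsilon$ and all
integers $m\ge\varepsilon^{-C_0}$, some word of length $Nm$ with at most $C_0$
changes of letter has product $\zeta I$ with $|\zeta|\le e^{-\delta m}$.
\end{lemma}

\begin{proof}
The matrix $T=T(I,0)$ is symmetric. We work in its orthonormal eigenbasis
$(e_p)$, indexed by the modes. Each $e_p$ has exactly one nonzero $w$-entry,
which we call $c_p$.

\emph{Step 1: inserting a matrix near the identity.} Let $L=N(N-1)$ and let
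$\Pi(\beta)$ be the product of the letters $(I,\beta_k\mathbf 1\mathbf 1^\top)$,
$0\le k<L$. The derivative of $\Pi$ at $\beta=0$ has $(p,q)$ entry
\[
-\delta\,c_pc_q\,\mu_p^{L-1}\sum_k\beta_k(\mu_q/\mu_p)^k .
\]
By Lemma~\ref{lem:chain}(c) and the Vandermonde determinant, the off-diagonal
entries are a linear bijection of $\beta$. Let $D$ range over diagonal matrices.
Then $(\beta,D)\mapsto D^{-1}\Pi(\beta)$ and $(\beta,D)\mapsto\Pi(\beta)D^{-1}$
are local diffeomorphisms at $(0,T^L)$. So there is $c>0$ such that, whenever
$\|X-I\|\le c\varepsilon$, some words of length $L$ have products $DX$ and $XD'$.
The diagonal matrices $D,D'$ and their inverses are bounded.

\emph{Step 2: diagonal products with chosen rates.} Fix a letter in which $J$ is
arbitrary and the only nonzero entry of $B$ is $B_{00}=\pm\varepsilon$. Its matrix
$\tilde T$ is block diagonal, with one block per coordinate. Let $\tilde\mu_p$ be
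its eigenvalue for mode $p$. We claim that for every integer $K\ge1/\varepsilon$
there is a word of length $K+O(1/\varepsilon)$, with $O(1)$ changes of letter,
whose product $D$ is diagonal and satisfies
\begin{equation}\label{eq:diag}
\log|D_p|=K\log\tilde\mu_p+O(1/\varepsilon)\qquad\text{for all }p .
\end{equation}
Only the blocks with $J_j=0$ fail to be diagonal. For such a block, order the
modes as upper, lower. The block's $K$-th power divided by $\tilde\mu_+^K$
converges to a nonzero matrix with nonnegative entries in the coordinates
$(w,z)$. The upper eigenvector of $T$ can be taken positive in these coordinates.
So in our basis the limit has a positive $(1,1)$ entry.

Gaussian elimination in each block now gives $\tilde T^K=L_K\Delta_KU_K$, with
$L_K$ lower and $U_K$ upper unipotent, both bounded, and $\Delta_K$ diagonal. The
upper entry of a block of $\Delta_K$ is within a constant factor of
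$\tilde\mu_+^K$. By the determinant, the lower entry is within a constant factor
of $\tilde\mu_-^K$. For $t=\lceil1/\varepsilon\rceil$,
\[
T^t\tilde T^KT^t=(T^tL_KT^{-t})\,(T^t\Delta_KT^t)\,(T^{-t}U_KT^t).
\]
In the two outer factors, the off-diagonal entries have been multiplied by
$(\mu_-/\mu_+)^t$. So these factors are $I+o(\varepsilon)$. Cancelling them with
two words from Step~1 proves the claim.

\emph{Step 3: arbitrary shears between adjacent modes.} Let $p,q$ be adjacent.
They belong to different coordinates, so one letter from Step~2 gives $q$ its
larger rate and $p$ its smaller rate. The two rates of the bridge are
$\pm\varepsilon$. By adjacency, for small $\varepsilon$ the rate of $q$ then
exceeds that of $p$ by at least $\varepsilon$. Given $\tau\in\RR$,
\eqref{eq:diag} yields $|\tau D_p/D_q|\le c\varepsilon$ for some
\begin{equation}\label{eq:len}
K=O\big(\varepsilon^{-2}+\varepsilon^{-1}\log(2+|\tau|)\big).
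\end{equation}
Now
\[
\big(I+\tau(D_p/D_q)\,e_pe_q^\top\big)D=D\,(I+\tau e_pe_q^\top).
\]
By Step~1, some word with $O(1)$ changes of letter and length of the order
\eqref{eq:len} has product $D''(I+\tau e_pe_q^\top)$, with $D''$ diagonal.

\emph{Step 4: a cyclic permutation.} The product
$(I+e_pe_q^\top)(I-e_qe_p^\top)(I+e_pe_q^\top)$ is a signed transposition.
Transpositions along the edges of a connected graph generate the symmetric group.
Hence some fixed product of shears $I\pm e_pe_q^\top$ along edges is a signed
$N$-cycle $A$.

We realize these shears one at a time, up to a diagonal factor on the left.
Suppose the current word has product $DA'$, where $A'$ is the product of the
shears done so far. Append the word of Step~3 with $\tau=\pm D_p/D_q$. The new
product is a diagonal matrix times $(I\pm e_pe_q^\top)A'$. By \eqref{eq:letter},
$\log(2+|\tau|)$ is at most a constant times one plus the current length. Since
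the number of shears is fixed, the final length is $\varepsilon^{-O(1)}$.

Append letters $(I,0)$ until the length is $m$. The product still has the form
$DA$, and so $(DA)^N=\pm\det(DA)\,I$. By \eqref{eq:letter},
$|\det(DA)|\le e^{-\delta m}$. Repeating the word $N$ times proves the lemma.
\end{proof}

\subsection{Assembling the Loss}

Fix a small $\varepsilon_0$ and an integer $m_0\ge\varepsilon_0^{-C_0}$. Put
\[
Q=2^{C_0},\qquad\varepsilon_i=2^{-i}\varepsilon_0,\qquad m_i=Q^im_0,\qquad
r=\lceil Q(N+1)/\delta\rceil .
\]
Use the letter $(0,0)$ for $k\le K_0+1$. Then run stages $i=1,2,\dots$, where
stage $i$ consists of $r$ copies of the word of Lemma~\ref{lem:word} for
$(\varepsilon_i,m_i)$. This defines letters $(J_k,B_k)$ for all $k$. For $i\ge2$,
the product from the start of stage $1$ to any time in stage $i$ has norm at most
\[
e^{-\delta rm_{i-1}}\,2^{Nm_i}\le e^{-m_i}.
\]
So there is $C$ such that, for all $i\ge1$,
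\begin{equation}\label{eq:decay}
\|T(J_{k-1},B_{k-1})\cdots T(J_0,B_0)\|\le Ce^{-m_i}\qquad
\text{for $k$ in stage $i$}.
\end{equation}

Put $H_k=-\diag(a)-I+B_k$, so that $\|H_k\|\le\sqrt d-1$. Let $\bar z_k=0$ for
$k\le K_0+1$. In stage $i$, let the bridge entry of $\bar z_k$ be $0$, and for
$j\ge1$ let
\[
\bar z_k^j=\begin{cases}R(1+2^{-i})&\text{if }(J_k)_{jj}=1,\\
R(1-2^{-i})&\text{if }(J_k)_{jj}=0.\end{cases}
\]
In stage $i$ the pair $(H_k,\bar z_k)$ changes a bounded number of times, each
time by $O(2^{-i})$. So Lemma~\ref{lem:real} applies with $h=\sqrt d-1$. We also
have $\bar w_0=0$ and $\bar w_k\to0$.

Suppose that every entry of $\Delta z_k$ is smaller than $R$ in absolute value,
and that during stage $i$ its switching entries are smaller than $2^{-i}R$. Then
\eqref{eq:dev} says exactly that $(\Delta w_k,P\Delta z_k)$ is multiplied by
$T(J_k,B_k)$. For small $(W_0,V_0)$, these conditions and $\|\Delta w_k\|\le1$
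hold for all $k$ by induction. For $\Delta w_k$ and the switching entries, this
follows from \eqref{eq:decay} and $e^{-m_i}\le2^{-i}$. The bridge entry moves by
at most $\delta\sum_k\|\Delta w_k\|$, which is small because
$\sum_irNm_ie^{-m_i}<\infty$.

Hence $W_k\to\bar W=(x_*,0)$, which is a critical point by
Section~\ref{sec:method}. The $ww$-block of $\nabla^2\ell(\bar W)$ is
$-\diag(a)-I$. By Lemma~\ref{lem:chain}(a),
$\lambda_{\min}(\nabla^2\ell(\bar W))\le-(1-\eta)\sqrt d$. The loss
$\calL=\ell/\nu$ has all the required properties.\qed

\section{Proof of Theorem~\ref{thm:zero}}\label{app:zero}

Take $w\in\RR^2$. We first choose $H_k$ and $J_k\in\{0,I\}$ for the linear system
\eqref{eq:dev} with $u_k=J_k\Delta z_k$. Since $V_0=0$, we can write
$\Delta w_k=X_kw_0$ and, while $X_k$ is invertible, $\Delta z_k=Y_k\Delta w_k$.
Here $X_0=I$ and $Y_0=0$. A step with $J_k=0$ gives
\[
X_{k+1}=A_kX_k,\qquad Y_{k+1}=(Y_k+\delta I)A_k^{-1},\qquad
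A_k=I-\delta(H_k+I).
\]
The schedule has five phases, with $J_k=0$ except in the fourth.

(1) Use $H_k=0$ for $K>K_0+1$ steps. Then $Y=y_KI$, and $y_K\to\infty$ as
$K\to\infty$.

(2) Let $P_1,P_2,P_3$ be the orthogonal projections onto the lines at angles
$0,\pi/3,2\pi/3$. Use $H_k=-P_i$ for $t$ steps, for $i=1,2,3$ in turn. As
$t\to\infty$, the product $A$ of the corresponding $A_k$ tends to $P_3P_2P_1$,
whose eigenvalues are $-1/8$ and $0$. Fix $t$ so that $A$ has a simple negative
eigenvalue. After this phase $Y=y_KA^{-1}+Y'$, with $Y'$ independent of $K$. Fix
$K$ so large that $Y$ has an eigenvalue $-y$ with $y>1/\delta$.

(3) Use $H_k=-I$, which adds $\delta I$ to $Y$ at each step, until
$y\in[1/\delta-1,\,1/\delta]$.

(4) Make one step with $J_k=I$ and $H_k=(1/\delta-y-1)I$. Then
$X_{k+1}=\delta(yI+Y_k)X_k$ is singular. Let $e$ be a unit vector orthogonal to
its range.

(5) Use $H_k=-h\,ee^\top$ from then on. For every $w_0$, the vector $\Delta w_k$
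stays orthogonal to $e$ and is multiplied by $1-\delta$ at each step.

Thus $\Delta w_k\to0$ and $\sup_k(\|\Delta w_k\|+\|\Delta z_k\|)\le C\|w_0\|$.
Let $\bar z_k=(2R,2R)$ at the step of phase (4), and $\bar z_k=0$ otherwise. There
are finitely many changes and $\|H_k\|\le h$, so Lemma~\ref{lem:real} applies. For
small $w_0$ we have $\|\Delta w_k\|\le1$ and $\|\Delta z_k\|<R$ throughout, so
indeed $u_k=J_k\Delta z_k$. Hence $W_k\to(x_*,0)$, the clock is active, and the
other two coordinates are silent. The $ww$-block of the Hessian of $\ell$ at the
limit is $-h\,ee^\top$. Taking $\calL=\ell/\nu$ completes the proof.\qed

\end{document}
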